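# What Carried Memory Is Worth in Retrospective Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Retrospective Approximation (RA) hands a sequence of sample-path problems to a deterministic solver, which in practice keeps its L-BFGS memory from one problem to the next. We determine how many inner iterations such memory can save. For smooth strongly convex problems of dimension $d$ and condition number $\kappa$, the optimal number of gradient evaluations per outer iteration with $m$ carried vectors is asymptotically of order $\min\{\sqrt\kappa,\,d/(m+1)\}$. Memory thus divides the dimension: $m$ suitably chosen L-BFGS pairs allow every quadratic with a given Hessian to be minimized in $\lfloor d/(m+1)\rfloor$ steps. For exact termination, this use of storage is optimal in order among all algebraic solvers. We also show that an arbitrary randomized solver carrying $S$ bits needs $\Omega(\min\{\sqrt\kappa,\,d^2/(S+d)\})$ evaluations at every outer iteration. This last bound loses no logarithm and holds for all $d$, $\kappa$ and $S$. Its proof rests on a scaling property of the matrix generalized inverse Gaussian law.

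## 1. Introduction

Our setting is the problem

$$\min_{x\in\mathbb R^d}\ f(x):=\mathbb E[F(x,Y)],\qquad (Q)$$

where $F(\cdot,Y)$ is smooth and $Y$ can be sampled. RA [1] replaces $f$ by sample averages of growing size and minimizes each of them to a shrinking tolerance. Its theory treats the solver as a black box. The implementation in [1, §5.2.1], however, passes the stored L-BFGS pairs from each outer iteration to the next. This is sensible, since the sample-path Hessians converge and a solver has unlimited time to learn their limit. We ask how much a solver with bounded memory can gain in this way.

Reusing curvature across related systems is a standard technique [2, 3]. Its usual analysis is subtractive: a rank-$m$ correction disposes of $m$ eigenvalues and saves $m$ conjugate gradient steps (see, e.g., [4]). On the side of lower bounds, a single system needs order $\sqrt\kappa$ products in high dimension. This is classical for deterministic methods [5]. It was extended to randomized methods in [6], and sharpened in [7, 8]. These results give the solver no prior information about the matrix. The memory lower bounds of [9, 10] concern a single nonsmooth problem.

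We show that the gain is multiplicative, and we prove lower bounds for three kinds of memory: vectors, real numbers and bits. In particular, up to order $d^2/\sqrt\kappa$ bits of arbitrary advice about the Hessian save at most a constant factor in the worst case. To our knowledge these trade-offs are new, also as statements about preconditioning linear systems.

Several ingredients have precedents. Interlacing for limited-memory preconditioners is in [3], and we exploit its converse, due to Fan and Pall [11]. Farrell [12] showed that a rank-$m$ change multiplies the number of distinct eigenvalues of a symmetric matrix by at most $m+1$. A similar exchange of storage for products underlies block Krylov solvers [13] and function inversion [14, 15]. Removing advice by solving many instances is a familiar device in the latter subject. Conditioning a random matrix on adaptive queries follows [6], and the trace of the inverse is used for lower bounds in [7, 16]. Schur complements of the law we use were described by Butler [17]. The main new tool is the exponential inequality in Lemma 7.

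## 2. Retrospective Approximation with Memory

Outer iteration $k$ draws $M_k$ fresh independent copies of $Y$ and forms

$$f_{M_k}(x):=M_k^{-1}\sum_{j=1}^{M_k}F(x,Y_j).$$

The solver evaluates $(f_{M_k},\nabla f_{M_k})$ at $N_k$ points. One of them, $X_k$, must satisfy $\|\nabla f_{M_k}(X_k)\|\le\epsilon_k$. The next warm start is $\bar X_k:=\sum_{j\le k}M_jX_j/\sum_{j\le k}M_j$, and the work done so far is $\sum_{j\le k}M_jN_j$. Our lower bounds hold for any other warm start as well.

An **$m$-vector solver** carries the warm start, $m$ further vectors, and any number of scalars. Until the tolerance is met, it evaluates only in the span of these vectors and the gradients received during the current outer iteration. It may choose the next $m$ vectors in any way, including through extra evaluations, which count toward $N_k$. L-BFGS with $m$ pairs and a scalar initial matrix is a $2m$-vector solver.

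An **$S$-bit solver** carries only a string in $\{0,1\}^S$, which includes whatever it keeps of the warm start. It knows $k$ and the parameters of the problem class, and it may use one random seed throughout. Its evaluation points are arbitrary measurable functions of this information and the responses in the current outer iteration.

Neither model limits workspace within an outer iteration. Our upper bound uses the following solver, in which $\mu$ and $L$ are the curvature bounds of Assumption 1.

> **Algorithm 1: Inner solver for outer iteration $k$**
>
> **memory:** an L-BFGS matrix $H$ stored as $m$ pairs, and step sizes $\tau_1,\dots,\tau_n$, where $n=\lfloor d/(m+1)\rfloor$. These are built by Lemma 5 from a matrix $\hat A$, initially $LI$.
>
> 1. **Sweep.** From $x=\bar X_{k-1}$, set $x\leftarrow x-\tau_iH\nabla f_{M_k}(x)$ for $i=1,\dots,n$.
> 2. **Test.** If $\|\nabla f_{M_k}(x)\|\le\epsilon_k$, return $X_k=x$ and keep the memory.
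> 3. **Fall back.** Otherwise obtain $X_k$ by gradient descent from $\bar X_{k-1}$ with step $1/L$.
> 4. **Refresh.** Estimate $\nabla^2f_{M_k}(X_k)$ by $d$ forward differences of length $1/k$. Let $\hat A$ be the Frobenius projection of the estimate onto the symmetric matrices with spectrum in $[\mu,L]$. Rebuild the memory and discard $\hat A$.

## 3. Main Results

We state the assumptions and theorems here. All proofs are in Section 5.

### 3.1. Assumptions

**Assumption 1 (Integrand)** *Each $F(\cdot,Y)$ has a $\rho$-Lipschitz Hessian with spectrum in $[\mu,L]$, where $\mu>0$ and $\kappa:=L/\mu$. At the minimizer $x^*$ of $f$, the variance $\sigma^2:=\mathbb E\|\nabla F(x^*,Y)\|^2$ is positive and finite.*

**Assumption 2 (Schedule)** *The sample sizes are deterministic, with $1<c_1\le M_k/M_{k-1}\le\bar c_1$. The tolerances are $\epsilon_k=\theta\sigma/\sqrt{M_k}$ for a fixed $\theta\in(0,1]$.*

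This schedule has the form analyzed in [1, Theorem 3]. Our lower bounds use *quadratic instances*

$$F(x,Y)=\tfrac12x^\top Ax-Y^\top x,\qquad Y\text{ centered Gaussian}.$$

Here the sample-path problem is the system $Ax=\bar Y$, where $\bar Y$ is the sample mean. Since $x^*=0$, no memory is needed to locate the true solution.

### 3.2. Main Theorems

We begin with what memory can achieve.

**Theorem 1 (Upper Bounds)** *Let Assumptions 1 and 2 hold.*

*(a) For $0\le m<d$, Algorithm 1 is a $2m$-vector solver with*

$$\limsup_{k\to\infty}\mathbb E[N_k]\le\Big\lfloor\frac d{m+1}\Big\rfloor+1.$$

*(b) There is a $0$-vector solver with $\limsup_k\mathbb E[N_k]\le C\sqrt\kappa$, where $C$ depends only on $\theta,c_1,\bar c_1$.*

The better of these two solvers is optimal in order.

**Theorem 2 (Vector Memory)** *Let Assumption 2 hold with $\theta\le1/20$. For all $d,\kappa,m$ there is a quadratic instance of condition number at most $\kappa$ on which every $m$-vector solver satisfies, for every $k$,*

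$$\mathbb P\Big(N_k\ge\min\Big\{\frac{\sqrt\kappa}2,\frac d{2m+6}\Big\}\Big)\ge\frac78.$$

For $0\le m<d$, the optimal asymptotic worst-case value of $\mathbb E[N_k]$ is therefore $\Theta(\min\{\sqrt\kappa,d/(m+1)\})$. The same factor multiplies $M_k$ in the total work.

Diagonal, sparse and Kronecker preconditioners are outside the vector model. The next two theorems allow them.

**Theorem 3 (Real Memory, Exact Termination)** *Consider a solver for $Ax=b$ whose first $n$ evaluation points are semialgebraic functions of a memory $z\in\mathbb R^s$, of $b$, and of the earlier responses. Suppose that for each $A$ in a nonempty open set of positive definite matrices, some $z$ makes $A^{-1}b$ one of these points for every $b$. Then*

$$s\ge\frac{d^2}{2n}-\frac d2.$$

The sweep of Algorithm 1 has this property with $n=\lfloor d/(m+1)\rfloor+1$ and $s=2md+O(d)$. For $1\ll m\ll d$, its storage is within a factor $4+o(1)$ of the minimum.

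**Theorem 4 (Bit Memory)** *Let Assumption 2 hold with $\theta\le1/20$. There is an absolute constant $c>0$ with the following property. For all $d,\kappa$ there is a random quadratic instance of condition number at most $\kappa$ on which every $S$-bit solver satisfies, for every $k$,*

$$\mathbb P\Big(N_k\ge c\min\Big\{\sqrt\kappa,\frac{d^2}{S+d}\Big\}\Big)\ge\frac12.$$

*This holds even if the carried string is an arbitrary function of the instance and the past samples.*

For $S\le d^2/\sqrt\kappa$ the bound is of order $\min\{\sqrt\kappa,d\}$. The minimal residual method attains this order on quadratic instances with no memory at all.

## 4. An Example and Limitations

### 4.1. One Pair in Three Dimensions

Take $A=\operatorname{diag}(2,5,8)$, the step $p=(2,0,1)^\top$, and $y=Ap=(4,0,8)^\top$. One BFGS update of the Hessian approximation $5I$ gives

$$5I-pp^\top+\tfrac1{16}yy^\top=A.$$

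A single step then solves every system with matrix $A$. No eigenvector pair achieves this. For $d=1000$, the dimension of the least-squares example in [1], twenty pairs give termination in 47 steps. Deflating twenty eigenvectors can leave 980 distinct eigenvalues.

### 4.2. Limitations

Theorem 1(a) is asymptotic and concerns selected pairs, so it gives no guarantee for the usual rule of keeping the latest ones. Our proof needs the pairs to an accuracy exponentially small in $n$. It therefore does not show that Theorem 4 is tight for $d^2/\sqrt\kappa\ll S\ll d^2$, which we leave open. The lower bounds concern solvers that see only $f_{M_k}$. A solver that can subsample the individual terms may obtain Hessian products more cheaply.

## 5. Supplementary Materials

### 5.1. Proof of Theorem 1

We first construct the pairs.

**Lemma 5 (Merging Eigenvalues)** *Let $A$ be symmetric with spectrum in $[\mu,L]$, let $0\le m<d$, and put $n=\lfloor d/(m+1)\rfloor$. There are $m$ pairs $(p_i,Ap_i)$, a scalar initial matrix, and $\tau_1,\dots,\tau_n\in(0,1]$ such that the resulting inverse L-BFGS matrix $H$ satisfies*

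$$\prod_{i=1}^n(I-\tau_iAH)=0,\qquad\|H\|\le\kappa/\mu.$$

**Proof** Let $\lambda_1\le\dots\le\lambda_d$ be the eigenvalues of $A$. We use the real symmetric form of the Fan–Pall theorem [11]: if $\eta_1\le\dots\le\eta_{d-m}$ and $\lambda_j\le\eta_j\le\lambda_{j+m}$, then $U^\top AU=\operatorname{diag}(\eta_j)$ for some $U$ with orthonormal columns.

Put $\nu_i=\lambda_{i(m+1)}$ for $i\le n$. Each window $\{j,\dots,j+m\}$ contains one multiple of $m+1$, so $\eta_j=\nu_{\lceil j/(m+1)\rceil}$ is admissible. Complete the resulting $U$ to an orthogonal matrix $[U,Z]$, and let the $p_i$ be the columns of $P=A^{-1/2}Z$. Since $P^\top AP=I$, the $m$ updates of $\nu_1^{-1}I$ give

$$H=\nu_1^{-1}(I-PP^\top A)(I-APP^\top)+PP^\top.$$

Consequently

$$A^{1/2}HA^{1/2}=\nu_1^{-1}U\operatorname{diag}(\eta_j)U^\top+ZZ^\top.$$

This symmetric matrix is similar to $AH$, and its eigenvalues are among the numbers $\nu_i/\nu_1\in[1,\kappa]$. Take $\tau_i=\nu_1/\nu_i$. ■

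**Proof of Theorem 1** Write

$$A=\nabla^2f(x^*),\quad\xi_k=\nabla f_{M_k}(x^*),\quad\delta_k=\|\nabla^2f_{M_k}(x^*)-A\|,\quad R_k=\|\nabla f_{M_k}(\bar X_{k-1})\|/\epsilon_k.$$

The constants $K_1,K_2$ and those in $O(\cdot)$ may depend on everything except $k$.

We have $\mathbb E\|\xi_k\|^2=\sigma^2/M_k$ and $\mathbb E\delta_k^2=O(1/M_k)$. Strong convexity gives $\|X_k-x^*\|\le(\epsilon_k+\|\xi_k\|)/\mu$. By Minkowski's inequality and geometric growth, both $X_k-x^*$ and $\bar X_{k-1}-x^*$ have second moment $O(1/M_k)$. Hence $\sup_k\mathbb ER_k^2<\infty$. By summability, $X_k-x^*$, $\xi_k$, $\delta_k$ and $\epsilon_kR_k$ tend to zero almost surely.

A gradient descent step multiplies the gradient norm by at most $1-1/\kappa$. A fallback thus costs at most $1+\kappa\log^+R_k$ evaluations, which is bounded in $L_2$.

Now consider a sweep with $\|\tau_iH\|\le\kappa/\mu$ whose initial gradient $g$ has norm at most $\epsilon_kR_k$. Step $i$ multiplies the gradient by $I-\tau_iA_iH$, where $A_i$ is the average sample-path Hessian along the step. All gradients in the sweep have norm at most $K_1\epsilon_kR_k$. Strong convexity and the Lipschitz Hessian then give

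$$\|A_i-A\|\le\omega_k:=\delta_k+\rho(K_1\epsilon_kR_k+\|\xi_k\|)/\mu\to0\quad\text{a.s.}$$

Telescoping the product shows that, for any $\hat A$ with $\|\hat A\|\le L$, the final gradient $g'$ satisfies

$$\|g'\|\le\Big(\Big\|\prod_i(I-\tau_i\hat AH)\Big\|+K_2\big(\|\hat A-A\|+\omega_k\big)\Big)\|g\|.\tag{1}$$

(a) Let $D_k$ be the event that the test fails. Let $\hat A_k$ be the matrix that generated the memory used in iteration $k$, and set

$$\zeta_k=K_2(\|\hat A_k-A\|+\omega_k)\mathbf 1_{D_k}.$$

A refresh in iteration $j$ has error at most $\sqrt d\,(\delta_j+\rho\|X_j-x^*\|+\rho/j)$. So $\hat A_k\to A$ almost surely on the event of infinitely many failures. On the complementary event, $\zeta_k$ is eventually zero. Thus $\zeta_k\to0$ almost surely.

By (1) and Lemma 5, $D_k\subseteq\{\zeta_kR_k>1\}$, so $\mathbb P(D_k)\to0$. The claim follows by applying the Cauchy–Schwarz inequality to

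$$N_k\le n+1+\mathbf 1_{D_k}(d+1+\kappa\log^+R_k).$$

(b) Take $H=I$ and $n=\lceil\sqrt\kappa\rceil$, and let the $1/\tau_i$ be the roots of the degree-$n$ Chebyshev polynomial on $[\mu,L]$. Then $\|\prod_i(I-\tau_iA)\|\le2e^{-2}<1/2$. Repeat sweeps until the tolerance is met, and fall back if a sweep fails to halve the gradient norm. By (1) with $\hat A=A$, the probability of a fallback tends to zero. Therefore

$$\mathbb EN_k\le1+n(1+\mathbb E\log_2^+R_k)+o(1).$$

It remains to bound $\mathbb ER_k$ independently of $\kappa$. We have

$$\|\nabla f_{M_k}(x)-\xi_k-A(x-x^*)\|\le(\delta_k+\rho\|x-x^*\|)\|x-x^*\|.$$

The right side has mean $O(1/M_k)$ at both $X_k$ and $\bar X_{k-1}$. The first point gives $\mathbb E\|A(X_k-x^*)\|\le2\sigma/\sqrt{M_k}+O(1/M_k)$. The second then gives

$$\epsilon_k\mathbb ER_k\le\frac\sigma{\sqrt{M_k}}+\frac{2\sigma}{M_{k-1}}\sum_{j<k}\sqrt{M_j}+O(k/M_k).$$

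Hence $\limsup_k\mathbb ER_k\le\theta^{-1}\big(1+2\sqrt{\bar c_1}/(1-c_1^{-1/2})\big)$. ■

### 5.2. Proof of Theorem 2

We repeat each eigenvalue of the classical Chebyshev instance so often that the carried vectors miss most of every eigenspace.

**Proof** Let $n$ be the integer part of the minimum in the theorem. We may assume $n\ge1$, so that $\kappa\ge4$. Let $\lambda_1,\dots,\lambda_n$ be the extreme points of the Chebyshev polynomial $T_{n-1}$, mapped to $[1,\kappa]$. If $n=1$, take $\lambda_1=1$.

Let $\alpha_j$ be the value at $0$ of the $j$-th Lagrange basis polynomial for these nodes. The $\alpha_j$ alternate in sign, so interpolating the Chebyshev polynomial yields

$$\Gamma:=\sum_j|\alpha_j|=T_{n-1}\Big(\frac{\kappa+1}{\kappa-1}\Big)\le\Big(\frac{\sqrt\kappa+1}{\sqrt\kappa-1}\Big)^n\le e^{3n/\sqrt\kappa}\le e^{3/2}.$$

Take orthogonal subspaces $E_1,\dots,E_n$ of dimension $h=\lfloor d/n\rfloor\ge2m+6$. On $E_j$, let $A=\lambda_jI$ and let $Y$ have covariance $|\alpha_j|I/(h\Gamma)$, independently across $j$. On the remaining coordinates, let $A=I$ and $Y=0$. Then $\sigma=1$.

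Condition on the past. Let $\Pi_j$ project onto the subspace of $E_j$ orthogonal to the $m+1$ carried vectors, and put $\Pi=\sum_j\Pi_j$. This projector commutes with $A$ and annihilates the carried vectors. By induction, the $i$-th gradient satisfies $\Pi g_i=-r_i(A)\Pi\bar Y$ for a polynomial $r_i$ with $r_i(0)=1$ and degree less than $i$.

Put $W_j=M_k\|\Pi_j\bar Y\|^2$. If the tolerance is first met at some $i\le n$, then

$$1=\Big(\sum_j\alpha_jr_i(\lambda_j)\Big)^2\le\sum_jr_i(\lambda_j)^2W_j\sum_j\frac{\alpha_j^2}{W_j}\le\theta^2\sum_j\frac{\alpha_j^2}{W_j},$$

where the equality is Lagrange interpolation, the first inequality is Cauchy–Schwarz, and the second uses $\|\Pi g_i\|\le\epsilon_k$.

Each $W_j$ is $|\alpha_j|/(h\Gamma)$ times a chi-squared variable with at least $h-m-1$ degrees of freedom. The last sum therefore has mean at most $\Gamma^2h/(h-m-3)\le2e^3$. Markov's inequality gives $\mathbb P(N_k\le n)\le2e^3/400<1/8$. ■

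### 5.3. Proof of Theorem 3

**Proof** We describe $A$ by its memory $z$ and a short list of real numbers. Run the solver $\lfloor d/n\rfloor$ times with this $z$, for $n$ evaluations each. In run $i$, let $b_i$ be the first coordinate vector outside the span of all products $Ax$ seen in earlier runs. It exists because that span has dimension at most $(i-1)n<d$. After the last run, query all coordinate vectors.

At any moment, let the $q$ columns of $V$ be a basis of the points queried so far, so that $AV$ is known. If the next point $x$ lies in their span, then $Ax$ is known. Otherwise $d-q$ numbers specify $Ax$, because $V^\top Ax=(AV)^\top x$. This describes $A$ with $\sum_{q<d}(d-q)=d(d+1)/2$ numbers.

In run $i$ there is a first query $x$ after which $b_i$ lies in the span of the products. At that query $q\le in-1$, the point $x$ is outside the span of $V$, and

$$Ax=\beta b_i+AVw$$

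for some $\beta\in\mathbb R$ and $w\in\mathbb R^q$. Since $V^\top AV$ is invertible, the identity $V^\top Ax=(AV)^\top x$ determines $w$ from $\beta$. One number therefore suffices for this response, which saves at least $d-in$ numbers.

There are finitely many patterns of dependent, independent and shortened queries. For each pattern, $A$ is a semialgebraic function of $z$ and the recorded numbers. Semialgebraic maps do not increase dimension, and these images cover an open set of symmetric matrices. Hence

$$s\ge\sum_{i=1}^{\lfloor d/n\rfloor}(d-in)\ge\frac{d^2}{2n}-\frac d2.\qquad■$$

### 5.4. Proof of Theorem 4

We need three lemmas. Let $d$ be even, let $1\le\ell\le d$, and put $a=d/\ell$. Draw $A$ from the positive definite cone with density proportional to

$$(\det A)^{-(d+1)/2}\exp\{-a\operatorname{tr}(A+A^{-1})\}.\tag{2}$$

The measure $(\det A)^{-(d+1)/2}dA$ is invariant under scaling and inversion. The idea is that $a\operatorname{tr}A^{-1}$ is typically at most $d^2/8+O(ad)$. After any $d/2$ queries, the unexplored part of $A$ still accounts for $d^2/8$ of it, so the explored part contributes little.

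**Lemma 6 (Total Inverse Trace)** $\ \mathbb E\exp(\frac a2\operatorname{tr}A^{-1})\le2^{d(d+1)/8+ad}$.

**Proof** Let $K(t)$ be the integral of (2) with $t$ in place of $a$, and let $\mathbb E_t$ denote expectation under the corresponding law. The logarithms $x_i$ of the eigenvalues have density proportional to

$$\prod_{i<j}\Big|\sinh\frac{x_i-x_j}2\Big|\exp\Big(-2t\sum_i\cosh x_i\Big).$$

This density is locally Lipschitz and decays rapidly, so we may integrate by parts against the vector field $u_i=\tanh(x_i/2)$. We use the identities

$$u_i'=\tfrac12(1-u_i^2),\qquad(u_i-u_j)\coth\frac{x_i-x_j}2=1-u_iu_j,\qquad u_i\sinh x_i=\cosh x_i-1.$$

They give

$$2t\,\mathbb E_t\sum_i(\cosh x_i-1)=\frac12\mathbb E_t\sum_{i\le j}(1-u_iu_j)\le\frac{d(d+1)}4,$$

where the inequality holds because $2\sum_{i\le j}u_iu_j=(\sum_iu_i)^2+\sum_iu_i^2\ge0$. Thus $-tK'(t)/K(t)\le d(d+1)/4+2td$.

By scale invariance, the expectation in the lemma equals $K(a/\sqrt2)/K(a)$. Integrating the last bound against $dt/t$ over $[a/\sqrt2,a]$ finishes the proof. ■

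**Lemma 7 (Explored Inverse Trace)** *Let $V=[v_1,\dots,v_{d/2}]$ have orthonormal columns, each $v_i$ being a measurable function of $Av_1,\dots,Av_{i-1}$. Then $T=V^\top AV$ satisfies*

$$\mathbb E\exp\big(\tfrac a2\operatorname{tr}T^{-1}\big)\le e^{ad}.$$

**Proof** Given the first $i$ responses, $A$ has density proportional to (2) on the affine space of symmetric matrices consistent with them. This follows by induction from Fubini's theorem, since the next response is a fixed linear function on that space.

Condition on all $d/2$ responses. In an orthonormal basis extending $V$, write

$$A=\begin{pmatrix}T&J^\top\\J&C+JT^{-1}J^\top\end{pmatrix}.$$

The blocks $T$ and $J$ are known, and $C$ ranges over the positive definite matrices of order $d/2$. With $\Phi=I+JT^{-2}J^\top$,

$$\det A=\det T\det C,\qquad\operatorname{tr}A^{-1}=\operatorname{tr}T^{-1}+\operatorname{tr}(\Phi C^{-1}).$$

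For $t>0$, the conditional mean of $\exp\{(1-t)a\operatorname{tr}(\Phi C^{-1})\}$ is therefore $Z(t)/Z(1)$, where

$$Z(t)=\int(\det C)^{-(d+1)/2}\exp\{-a\operatorname{tr}C-ta\operatorname{tr}(\Phi C^{-1})\}\,dC.$$

Replacing $C$ by $tC$ gives

$$t^{d^2/8}Z(t)=\int(\det C)^{-(d+1)/2}\exp\{-ta\operatorname{tr}C-a\operatorname{tr}(\Phi C^{-1})\}\,dC,$$

which decreases in $t$ whatever the responses were. In particular,

$$Z(1/2)/Z(1)\ge2^{d^2/8},\qquad Z(5/4)/Z(1)\le(5/4)^{-d^2/8}.\tag{3}$$

We conclude that

$$\mathbb Ee^{\frac a2\operatorname{tr}T^{-1}}\le2^{-d^2/8}\,\mathbb Ee^{\frac a2\operatorname{tr}A^{-1}}\le2^{(a+1/8)d}\le e^{ad},$$

where the first inequality uses (3), the second uses Lemma 6, and the third uses $a\ge1$. ■

**Lemma 8 (Typical Spectrum)** *Let $\mathcal E$ be the event that the spectrum of $A$ lies in $[1/(12\ell),12\ell]$ and that $\operatorname{tr}A^{-1}\ge d\ell/10$. Then $\mathbb P(\mathcal E^c)\le2d\,25^{-d}+e^{-d^2/400}$.*

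**Proof** The second bound in (3), for any fixed $V$, gives $\mathbb Ee^{-\frac a4\operatorname{tr}A^{-1}}\le(5/4)^{-d^2/8}$. By Markov's inequality, the trace condition fails with probability at most $e^{d^2/40}(5/4)^{-d^2/8}\le e^{-d^2/400}$.

Next, order the eigenvalues at random and condition on all but one. The remaining eigenvalue has density proportional to $|\psi(\lambda)|w(\lambda)$. Here $\psi$ is the monic polynomial whose roots are the other eigenvalues, and $w(\lambda)=\lambda^{-(d+1)/2}e^{-a(\lambda+1/\lambda)}$.

For each root $\gamma>0$, considering $\gamma\le4\ell$ and $\gamma>4\ell$ separately shows that

$$\frac1\ell\int_\ell^{2\ell}\log|y-\gamma|\,dy\ge\log\frac{\max(\ell,\gamma)}{8e}.$$

Also $|u\ell-\gamma|\le u\max(\ell,\gamma)$ for $u\ge12$. Jensen's inequality now gives

$$|\psi(u\ell)|\le(8eu)^{d}\,\frac1\ell\int_\ell^{2\ell}|\psi(y)|\,dy.$$

Moreover, $w(u\ell)\le e^{3d-du}\min_{[\ell,2\ell]}w$. The eigenvalue thus exceeds $12\ell$ with probability at most $\int_{12}^\infty(8e^4ue^{-u})^d\,du\le25^{-d}$. A union bound and invariance under inversion complete the proof. ■

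**Proof of Theorem 4** For odd $d$ we append a decoupled, noiseless coordinate with unit curvature to the instance in dimension $d-1$, which changes only $c$. So let $d$ be even, and put

$$n=\big\lfloor10^{-6}\min\{\sqrt\kappa,\,d^2/(S+d)\}\big\rfloor.$$

Since $N_k\ge1$, we may assume $n\ge1$, and hence $d,\sqrt\kappa\ge10^6$. Take $\ell=\min\{\sqrt\kappa/12,d\}$ and $Y\sim N(0,I)$. The instance is (2) conditioned on $\mathcal E$, so its condition number is at most $144\ell^2\le\kappa$. Until the last step we work with the unconditioned law, extending the solver's rules arbitrarily where they are undefined.

Fix $k$ and the random seed. The vector $b=\sqrt{M_k}\,\bar Y$ is standard normal and independent of $A$ and of the carried string. Given $b$, each evaluation can be simulated with one product by $A$. After rescaling $x$, the tolerance reads $\|Ax-b\|^2\le\theta^2d$.

Let $z(A)$ be the first string that maximizes the probability, over $b$, of meeting the tolerance within $n$ evaluations. Call this probability $\pi(A)$. Then $\mathbb P(N_k\le n\mid A)\le\pi(A)$.

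Put $r=\lfloor d/(2n)\rfloor\ge d/(4n)$, and let $B=[b_1,\dots,b_r]$ be a standard Gaussian matrix independent of $A$. For each string $z$, run the solver from $z$ on every $b_i$, for at most $n$ evaluations each. Orthonormalize the queries in order and pad them to $d/2$ directions $V_z$. Set

$$G_z=V_z(V_z^\top AV_z)^{-1}V_z^\top.$$

We bound $\sum_ib_i^\top G_{z(A)}b_i$ from above and from below.

For fixed $z$ and $B$, Lemma 7 applies to $\operatorname{tr}G_z$. Jensen's inequality and a sum over the $2^S$ strings give

$$\mathbb E\big[\max_z\operatorname{tr}G_z\mid B\big]\le\frac2a\log\big(2^Se^{ad}\big)\le2d+\frac{2S}a.$$

The standard Gaussian bound $\mathbb E\|B\|^2\le(\sqrt d+\sqrt r)^2+1\le4d$ then yields

$$\mathbb E\sum_ib_i^\top G_{z(A)}b_i\le\mathbb E\big[\|B\|^2\max_z\operatorname{tr}G_z\big]\le8d\,(d+S/a).\tag{4}$$

Now fix $A\in\mathcal E$, and suppose that run $i$ from $z(A)$ meets the tolerance at $x$. Then

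$$\begin{aligned}
b_i^\top G_{z(A)}b_i&\ge2b_i^\top x-x^\top Ax\\
&=b_i^\top A^{-1}b_i-(Ax-b_i)^\top A^{-1}(Ax-b_i)\\
&\ge b_i^\top A^{-1}b_i-0.03\,d\ell,
\end{aligned}$$

where the first inequality holds because its left side is the maximum of its right side over the span of $V_{z(A)}$, and the last uses $\|A^{-1}\|\le12\ell$ and $\theta\le1/20$. If the run fails, the left side is still nonnegative.

Given $A$, the variable $b_i^\top A^{-1}b_i$ has mean at least $d\ell/10$ and standard deviation at most $17\ell\sqrt d$. Therefore

$$\mathbb E\big[b_i^\top G_{z(A)}b_i\mid A\big]\ge d\ell\big(0.07\,\pi(A)-17/\sqrt d\big).\tag{5}$$

Combining (4) and (5), and using $a\ell=d$ and $1/\ell\le12/\sqrt\kappa+1/d$, we obtain

$$\mathbb E[\pi(A)\mathbf 1_{\mathcal E}]\le\frac{243}{\sqrt d}+458\,n\Big(\frac{12}{\sqrt\kappa}+\frac{S+d}{d^2}\Big)<\frac14.$$

This holds for every seed, and $\mathbb P(\mathcal E)\ge1/2$ by Lemma 8. Hence $\mathbb P(N_k\le n\mid\mathcal E)\le1/2$. ■
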